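\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\ty}[1]{\mathsf{#1}}
\parskip\smallskipamount

\title{Comparison of energy storage fleets is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When energy stores may only discharge, a single curve, the
  energy-power transform, determines whether one fleet can serve every
  demand process that another can.  We show that no algorithmic test
  does the same for rechargeable stores of differing efficiencies.
  For any two distinct round-trip efficiencies, the exact comparison
  of two initially full fleets over all finite horizons is
  undecidable, even with perfect foresight and with the number of
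  stores bounded by an absolute constant.  If demand is nonnegative,
  so that stores recharge only from each other, and the number of
  stores is unrestricted, the comparison is PSPACE-hard.  In contrast,
  the transform still decides the comparison of full fleets whose
  stores share one efficiency and one ratio of input to output rate.
\end{abstract}

\section{Introduction and model}

An electricity system which depends on renewable generation is likely
to use several storage technologies at once~\cite{Z}.  A planner
choosing between portfolios, or an aggregator replacing one by a
simpler description, then needs to know whether a given fleet of
stores can do everything that another can.

For stores which only discharge, this is settled by the
\emph{energy-power transform} of Evans, Tindemans and
Angeli~\cite{ETA}, or by the equivalent criterion of Cruise and
Zachary~\cite{CZ}.  Zachary, Tindemans, Evans, Cruise and
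Angeli~\cite{ZTECA} unify that theory.  They extend it to
cross-charging when the stores start full and the shortfall is
unimodal, and they study recharging under a common round-trip
efficiency.  Fleets of differing efficiencies are left there as a
research challenge.  Later work on the description of fleets treats
one discharge followed by one recharge~\cite{DLR}, exact aggregate
models on a given horizon~\cite{ADS}, inner
approximations~\cite{AVB}, and fleets of uniform efficiency and
duration~\cite{EA}.  The intractability cited in~\cite{AVB} is that of
operations on general polytopes~\cite{Ti}.  We know of no earlier lower
bound for the comparison of fleets in the model of~\cite{ZTECA}.

The present paper shows that the transform has no computable extension
to this model: with just two efficiencies, the comparison of fleets is
undecidable.  This holds although the model is deterministic and
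time-invariant, and although the best response to any one demand
process is found by linear programming.

A \emph{fleet} is a finite set $A$ of stores.  Store $i$ has capacity
$\overline E_i>0$, output and input rate constraints $P_i,P'_i>0$, and
efficiency $\eta_i\in(0,1]$.  All stores start full.  A \emph{policy}
specifies rates $r_i(t)$, positive when discharging, such that
\begin{equation}\label{eq:con}
  -P'_i\le r_i(t)\le P_i,\qquad
  0\le E_i(0)-\int_0^t r_i(u)\,du\le\overline E_i .
\end{equation}
Its net output is $\nu(t)=\sum_i\bigl(r_i(t)^+-r_i(t)^-/\eta_i\bigr)$,
where $x^\pm=\max(\pm x,0)$.  A \emph{demand process} $d$ is a step
function, with finitely many steps, on an arbitrary finite interval
$[0,T]$.  Negative values represent a surplus.  A policy is
\emph{admissible} for $d$ if $\min(d,0)\le\nu\le\max(d,0)$; it may
depend on the whole of $d$.  Let $U_A(d)$ be the least \emph{unserved
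energy} $\int_0^T(d-\nu)^+dt$ over admissible policies.  We say that
$A$ \emph{serves} $d$ if $U_A(d)=0$, and that $A$ \emph{dominates} $B$
if $A$ serves every demand process which $B$ serves.  The energy-power
transform of $A$ may be written as
\begin{equation}\label{eq:ep}
  e_A(p)=\max_{h\ge0}\bigl(\phi_A(h)-ph\bigr),\qquad
  \phi_A(h)=\sum_{i\in A}\min(\overline E_i,P_ih).
\end{equation}

In Section~\ref{sec:prices} we express dominance in terms of simple
threshold policies.  A by-product is that the transform decides
dominance when all stores have the same $\eta_i$ and the same ratio
$P'_i/P_i$.

In Section~\ref{sec:main} we prove undecidability for two
efficiencies.  We simulate a counter machine and penalise incorrect
simulations, as is done for weighted automata in~\cite{ABK} (see
also~\cite{Kr}), and we hold counters as exponents, as is usual for
hybrid automata~\cite{HKPV}.  The difficulty here is that stores have
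no control states or tests, and interact only through the sum of their
outputs.

Finally, in Section~\ref{sec:cross} we adapt the construction to
nonnegative demand, where only cross-charging is possible, and obtain
PSPACE-hardness.

\section{Prices and cycles}\label{sec:prices}

A \emph{price process} is a nonnegative step function $\mu$ on
$[0,T]$.  Let $H_A(\mu)$ be the greatest profit $\int_0^T\mu\nu\,dt$
subject to~\eqref{eq:con} alone.  This is the sum of the greatest
profits of the individual stores.

\begin{lemma}\label{lem:dual}
  For each $T$ the following are equivalent, all processes being
  defined on $[0,T]$: (i) $A$ serves every $d$ which $B$ serves; (ii)
  $U_A(d)\le U_B(d)$ for all $d$; (iii) $H_A(\mu)\ge H_B(\mu)$ for all
  $\mu$.
\end{lemma}

\begin{proof}
  We first show that a fleet serves $d$ whenever some policy, started
  from any initial levels, has average net output at least $d$ on each
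  step of $d$.  Average the rates over each step.  Since $\nu$ is
  concave in the rates, we then have $\nu\ge d$.  Now start from full
  stores and modify the steps in order.  On each, reduce the charging
  rate of any store which would overflow, so that it ends the step
  full.  Then, if $\nu>\max(d,0)$, scale down the discharging rates
  until equality holds.  No level falls below its previous value, and
  the new policy is admissible with $\nu\ge d$.

  The served processes with given steps therefore form a closed,
  convex, downward closed set, whose support function at $\mu\ge0$ is
  $H(\mu)$.  Hence (i) and (iii) are equivalent.  Clearly (ii) implies
  (i).  Conversely, given an admissible policy of $B$ for $d$, let
  $d'$ be the minimum of $d$ and the stepwise average of $\nu$.  Then
  $B$ serves $d'$, and so does $A$.  As $\min(d,0)\le d'\le d$, the
  policy by which $A$ does so is admissible for $d$.  It leaves
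  unserved at most $\int(d-d')\le\int(d-\nu)^+$.
\end{proof}

The \emph{threshold policy} of a store at $\theta$ discharges as fast
as possible when $\mu>\theta$, charges as fast as possible when
$\mu<\eta\theta$, and is otherwise idle.  Let $f(\theta)$ be the total
energy which it discharges.  The next lemma is a form of the
Lagrangian theory of a single store (compare~\cite{CFGZ}), for which
we give a direct proof.

\begin{lemma}\label{lem:level}
  The greatest profit of a store is $\int_0^\infty f(\theta)\,d\theta$.
\end{lemma}

\begin{proof}
  Let step $i=1,\dots,m$ have length $\Delta_i$ and price $\mu_i$.  By
  concavity we may take the rate to be constant on each step.  Let a
  policy change the level by $x_i$ on step $i$, ending at $E_i$.  Its
  profit is $\int_0^\infty\pi(\theta)\,d\theta$, where
  \[
    \pi(\theta)=\sum_{i:\,\mu_i>\theta}x_i^-
      -\sum_{i:\,\mu_i\ge\eta\theta}x_i^+ .
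  \]
  Let $q_i(\theta)\in\{-P\Delta_i,0,P'\Delta_i\}$ be the change
  attempted by the threshold policy and $s_i(\theta)$ its resulting
  level, and put $\tilde s_i=s_{i-1}+q_i$.  For each of the three
  values of $q_i$, step $i$ contributes $(x_i-q_i)^+-\tilde s_i^{\,-}$
  to $f-\pi$.  Also $(E_i-s_i)^+=(E_i-\tilde s_i)^+-\tilde s_i^{\,-}$.
  With $u_i=E_{i-1}-s_{i-1}$ and $v_i=x_i-q_i$, summation gives
  \begin{equation}\label{eq:slack}
    f(\theta)-\pi(\theta)=(E_m-s_m)^+
     +\sum_{i=1}^m\bigl(u_i^++v_i^+-(u_i+v_i)^+\bigr)\ge0 .
  \end{equation}

  To obtain equality for all $\theta>0$, put $E_m=s_m(-1)$ and work
  backwards.  Suppose that $s_i(-1)\le E_i\le\overline E$.  The points
  $(s_{i-1}(\theta),q_i(\theta))$, $\theta\ge-1$, form a finite chain,
  nondecreasing in both coordinates, from $(s_{i-1}(-1),-P\Delta_i)$
  to $(\overline E,P'\Delta_i)$.  The polygonal path through them has
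  a point whose coordinates sum to $E_i$.  Take this to be
  $(E_{i-1},x_i)$.  Then $u_i$ and $v_i$ never have opposite signs.
  The process ends with $E_0=\overline E$, and so defines a policy for
  which~\eqref{eq:slack} vanishes.
\end{proof}

Suppose from now on that each store is of \emph{class} 1 or 2, with
efficiency $\eta_1$ or $\eta_2$ respectively, where $\eta_1>\eta_2$.
Given $\mu$ and $\theta>0$, let $a_1,\dots,a_m$ be the lengths of the
maximal intervals on which $\mu>\theta$.  Between the $i$th such
interval and the next, let $b_i$ be the time for which
$\mu<\eta_1\theta$, and $c_i$ that for which $\mu<\eta_2\theta$.  Any
triple of sequences $w=(a;b;c)$ with $a_i>0$ and $0\le c_i\le b_i$ is
called a \emph{word}.  The $a_i$ are its \emph{discharges}, and the
$b_i$ and $c_i$ are its \emph{gaps} of classes 1 and 2.

Let $F_\tau(a;b)$ be the energy delivered by a full store of capacity
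$\tau$ which is in turn asked for an amount $a_1$, offered $b_1$,
asked for $a_2$, and so on, and which complies as far as it can.  Put
$\tau=\overline E/P$ and $\rho=P'/P$.  Under the threshold policy a
store of class 1 delivers $PF_\tau(a;\rho b)$, and one of class 2
delivers $PF_\tau(a;\rho c)$.  Let $G(w)$ be the sum of these
quantities over $B$, less their sum over $A$.  It is zero on the empty
word.  By Lemma~\ref{lem:level},
\begin{equation}\label{eq:int}
  H_B(\mu)-H_A(\mu)=\int_0^\infty G(w_\theta)\,d\theta ,
\end{equation}
where $w_\theta$ is the word defined by $\mu$ and $\theta$.  In
particular, $A$ dominates $B$ if $G\le0$.

Part (b) of the next lemma is the familiar deletion rule of rainflow
counting~\cite{BS}.

\begin{lemma}\label{lem:rain}
  (a) $F_\tau$ is $1$-Lipschitz in each entry of the sequence
  $a_1,b_1,\dots,a_m$.

  (b) Let an entry $h$ be no greater than its neighbours.  If it has
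  two neighbours $x,y$, replace $x,h,y$ by $x-h+y$.  If it is an end
  entry, delete it and its neighbour, if any.  This reduces $F_\tau$
  by exactly $\min(\tau,h)$.
\end{lemma}

\begin{proof}
  Raising the level by $x$ at any stage raises later deliveries by an
  amount in $[0,x]$.  Increasing an offer by $\Delta$ raises the level
  by at most $\Delta$.  Increasing a request by $\Delta$ raises the
  current delivery, and lowers the level, by the same amount in
  $[0,\Delta]$.  This gives (a).

  For (b), the entry $h$ moves exactly $\min(\tau,h)$, because the
  preceding entry is at least $h$ or the store is full.  From level
  $s$, the entries $x,h,y$ lead to $(s-x+h-y)^+$ if $h$ is an offer,
  and to $\min(\tau,s+x-h+y)$ if it is a request.  The single entry
  $x-h+y$ leads to the same level, so the claim follows by
  conservation of energy.  If $h$ is first, the next offer refills the
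  store.  If $h$ is last, the preceding offer affects nothing else.
\end{proof}

\begin{theorem}\label{thm:one}
  Suppose that all stores in $A$ and $B$ have the same efficiency and
  the same ratio $P'_i/P_i$.  Then $A$ dominates $B$ if and only if
  $e_A(p)\ge e_B(p)$ for all $p\ge0$.
\end{theorem}

\begin{proof}
  The functions $\phi$ in~\eqref{eq:ep} are concave and nondecreasing,
  so that $e_A\ge e_B$ if and only if $g:=\phi_B-\phi_A\le0$.
  Repeated removal of a smallest entry by Lemma~\ref{lem:rain}(b)
  expresses $G(w)$ as a sum of values of $g$.  Hence $g\le0$ implies
  dominance.  Conversely, the constant price $1$ on $[0,h]$ gives
  $H_B-H_A=g(h)$.
\end{proof}

\section{Recharging with two efficiencies}\label{sec:main}

A \emph{two-counter machine} has finitely many states, one of which is
the halting state.  Each other state either increments a counter, or
tests a counter and decrements it if it is nonzero.  The next state is
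determined by the current one and the outcome of any test.  There is a
fixed machine $\mathcal M$ for which it is undecidable, given $n$,
whether $\mathcal M$ halts when started with counters
$(n,0)$~\cite[Chapter~14]{Mi}.

\begin{theorem}\label{thm:main}
  There are a constant $n_0$ and an algorithm which, for each
  sufficiently large $n$, constructs fleets $A$ and $B$ with the
  following properties.  They have at most $n_0$ stores, each of class
  1 or 2, with positive integer capacities and rate constraints.  For
  any $0<\eta_2<\eta_1\le1$, the fleet $A$ dominates $B$ if and only
  if $\mathcal M$ does not halt from $(n,0)$.  Thus, for any two
  distinct efficiencies, dominance is undecidable.
\end{theorem}

The idea is to write a computation as a word, with one triple of
discharges for each stage.  The approximate lengths of these
discharges give the state, and their small perturbations give the
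counters.  Each class of store sees the word as divided into blocks by
its own long gaps, and can check linear relations within a block.
Class 2 relates the first triple to the second, the third to the
fourth, and so on, while class 1 relates the remaining consecutive
pairs.  This overlap is what the second efficiency provides.

\paragraph{The machine as a system of linear relations.}
We define a bipartite directed graph, whose vertices are \emph{even}
or \emph{odd}.  An edge is of class 2 if it leaves an even vertex, and
of class 1 otherwise.  Each edge has one of the types
$\ty I,\ty D^{\pm1},\ty S^{\pm1},\ty L$.  For a type $\ty O$, write
$\ty O_k$ for a path of two edges between even vertices, in which the
edge of class $k$ has type $\ty O$ and the other has type $\ty I$.  A
vertex may impose conditions, shown in brackets, on a vector
$x=(x_0,x_1,x_2)$.

Take an even vertex for each state of $\mathcal M$; that of the
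halting state is the \emph{sink}.  Represent each transition by a
path, with new interior vertices, as follows:
\begin{align*}
  \text{increment counter $k$:}\quad&\ty D_k^{-1},\ \ty I_k;\\
  \text{counter $k$ is zero:}\quad&\ty S_k^{-1},\ [x_k=0],\ \ty S_k;\\
  \text{decrement counter $k$:}\quad&
     \ty D_k,\ \ty S_k^{-1},\ [x_k\ge0],\ \ty S_k .
\end{align*}
Add an even \emph{source} with conditions $[x_0=x_2=0,\ x_1\ge0]$.
Join it to the initial state by an edge of type $\ty L$, a vertex with
condition $[x_2=0]$, an edge of type $\ty I$, and a path $\ty S_2$.
The graph has no parallel edges and no cycles of length two, and does
not depend on $n$.

A \emph{label} is a pair $(p,i)$, with $p$ a vertex and
$i\in\{0,1,2\}$.  Number the labels $1,\dots,J$ and put
\[
  \Lambda=100\cdot7^J,\qquad R=700\Lambda,\qquad
  \gamma=1-R^{-1},\qquad\kappa=R^{-1}+R^{-2}.
\]
Define the sequence
$t_{2,1},\dots,t_{2,6},t_{1,1},\dots,t_{1,6},t_\infty$ by
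\[
  t_{2,1}=1,\qquad t_{2,2}=1+\kappa\gamma^{2-n},
\]
each later term being $R$ times its predecessor.  We assume $n$ large
enough that $t_{2,2}\ge R$.  Let $\rho_{k,j}=1/(100\,t_{k,j})$.

Consider an edge of class $k$, with vectors $x$ and $x'$ at its tail
and head.  Write $(u,v,z)=(x_{3-k},x_0,x_k)$, and similarly for $x'$,
and form the list
\begin{equation}\label{eq:list}
  z,\quad v,\quad u,\quad -u',\quad -v',\quad -z' .
\end{equation}
The table below assigns \emph{ranks} to the five spaces in this list.
The spaces of rank at most $j$ join $j+1$ consecutive entries, which
form \emph{window} $j$.  A starred space carries a further variable
$y$.  The \emph{residual} of window $j$ is the sum of its entries,
less $\rho_{k,j}y$ if it contains a starred space.  The last column is
obtained by setting to zero the residuals of the \emph{checked}
windows and eliminating $y$.
\[
\begin{array}{c|c|c|l}
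  \text{type}&\text{ranks}&\text{checked}&(u',v',z')\\\hline
  \ty I&4,2,1,3,5&1,3,5&(u,\ v,\ z)\\
  \ty D&4^*,2,1,3,5&1,3,4,5&(u,\ v,\ \gamma z)\\
  \ty D^{-1}&5,3,1,2,4^*&1,3,4,5&(u,\ v,\ z/\gamma)\\
  \ty S&4,2^*,1,3,5&1,2,3,5&(u,\ \gamma v,\ z+\kappa\gamma v)\\
  \ty S^{-1}&5,3,1,2^*,4&1,2,3,5&(u,\ v/\gamma,\ z-\kappa v)\\
  \ty L&5,1^*,2,3,4&1,2,3&
   \bigl((1-t_{2,2}^{-1})(u+v),\ \gamma t_{2,2}^{-1}(u+v),\ \text{free}\bigr)
\end{array}
\]
For example, for type $\ty S$ the four equations give in turn $u'=u$,
then $v=\rho_{k,2}y$, then $v-v'=v/R$, and finally
$v-v'+z-z'=v/R^3$.

A \emph{run} is a walk from the source to the sink, together with a
vector at each visit to a vertex, satisfying the conditions there, and
a value of $y$ at each use of a starred edge.  Its \emph{size}
$\varepsilon$ is the value of $x_1$ at the source.  Its \emph{error}
is the sum of the absolute residuals of all its checked windows.

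\begin{lemma}\label{lem:run}
  If $\mathcal M$ halts from $(n,0)$, there is a run of positive size
  and zero error.  Conversely, there is a computable $K\ge1$ such that
  any run of error less than $\varepsilon/K$ follows the computation
  of $\mathcal M$ from $(n,0)$, which therefore halts.
\end{lemma}

\begin{proof}
  Put $\xi=\gamma^2\varepsilon/t_{2,2}$, and represent counters
  $(n_1,n_2)$ by
  \begin{equation}\label{eq:ideal}
    \xi\,(1,\ \kappa\gamma^{-n_1},\ \kappa\gamma^{-n_2}).
  \end{equation}
  With zero error, the vector on arrival at the initial state
  represents $(n,0)$.  The three kinds of transition multiply $x_k$ by
  $\gamma^{-1}$, $1$ and $\gamma$ respectively, and fix the other
  coordinates.  In terms of the vector at the start of the transition,
  the coordinate tested is $x_k-\kappa x_0$ for a zero test and
  $\gamma x_k-\kappa x_0$ for a decrement.  The two conditions are
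  thus $n_k=0$ and $n_k\ge1$.  This proves the first statement.

  Now solve the same equations with their residuals retained.  All
  coefficients which arise are bounded by an absolute constant, since
  $\gamma^{-1}\le2$ and $\rho_{k,j}$ decreases in $j$.  Hence there is
  an absolute integer constant $C$ such that, along the initial path
  or any one transition, the above formulae for the final vector and
  the tested coordinate hold to within $C$ times the error on that
  path.  While the run follows the computation, every coordinate
  of~\eqref{eq:ideal} is at least $\kappa\xi$.  The transitions are
  diagonal maps, so relative errors add.  Each coordinate therefore
  has relative error at most $\lambda=Ce/(\kappa\xi)$, where $e$ is
  the error of the run.

  Take $K=10RCt_{2,2}/(\kappa\gamma^2)$, so that $\lambda<1/(10R)$,
  and consider a first incorrect transition.  If it is a zero test
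  with $n_k\ge1$, the tested coordinate is at least
  $\kappa\xi\bigl(\gamma^{-1}(1-\lambda)-1-2\lambda\bigr)>0$.  If it
  is a decrement with $n_k=0$, that coordinate is at most
  $\kappa\xi\bigl(\gamma(1+\lambda)-1+2\lambda\bigr)<0$.  In either
  case a vertex condition fails.
\end{proof}

\paragraph{Runs as words.}
Let $\delta=10^{-5}/t_\infty$, and let $\sigma_p$ be $1$ for even and
$-1$ for odd vertices $p$.  A discharge is \emph{long} if it is at
least $7\Lambda$.  It is \emph{short}, with label $(p,i)$ and
\emph{value} $x_i$, if it equals $\Lambda+7^\ell+\sigma_px_i$, where
$\ell$ is the number of that label, $|x_i|\le\delta$, and $x_i$
satisfies any condition imposed on it at $p$.  Define
\[
  \Gamma=\{0\}\cup[t_\infty,\infty)\cup
  \bigcup_{k,j}\bigl(\{t_{k,j}\}\cup[6t_{k,j}-\delta,6t_{k,j}+\delta]\bigr).
\]
A point of $\Gamma$ below $t_\infty$ has the \emph{nominal value} $0$,
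$t_{k,j}$ or $6t_{k,j}$, as appropriate.  A nonempty word is
\emph{clean} if each discharge is short or long, each gap lies in
$\Gamma$, and no $b_i$ is zero.

For $k=1,2$ and $1\le j\le5$, cut a clean word at those gaps of class
$k$ which exceed $7t_{k,j}$.  The pieces are its
\emph{$(k,j)$-blocks}.  After multiplication by $\rho_{k,j}$, a gap of
class $k$ is at least $7\Lambda$ if it is cut, and at most $0.07$ if
it is not.  The \emph{height} of a block is the sum of its discharges,
less $\rho_{k,j}$ times the sum of its internal gaps of class $k$.  A
block is \emph{small} if it has at most six discharges, all short, and
is otherwise \emph{large}.  Small blocks have heights in
$[\Lambda,6.1\Lambda]$, and large blocks have heights at least
$7\Lambda$.

The \emph{content} of a small block consists of the multiset of its
labels and the multiset of the nominal values of its internal gaps of
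class $k$.  Its \emph{nominal height} is the height obtained when all
values are zero and all gaps are nominal.  Its \emph{discrepancy} is
its height less its nominal height, and is at most $11\delta$ in
modulus.

For given $(k,j)$, different contents have nominal heights more than
$22\delta$ apart.  Indeed, a sum of at most six numbers
$\Lambda+7^\ell$ determines the labels by its expansion in base 7,
once the multiple of $\Lambda$ is removed.  Different such sums differ
by at least $1$, while the gaps contribute at most $0.3$.  Further,
each positive nominal gap is at least six times the one below, so that
different multisets of equally many nominal gaps, at most five, have
sums differing by at least $1/6$.  Finally $\rho_{k,j}/6>22\delta$.
Thus \emph{the height of a small block determines its content and its
discrepancy}.

The \emph{template} of an edge $p\to q$ of class $k$ consists of six
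discharges with labels
\[
  (p,k),\ (p,0),\ (p,3-k),\ (q,3-k),\ (q,0),\ (q,k),
\]
corresponding to~\eqref{eq:list}.  A space of rank $j$ holds a gap of
class $k$ equal to $t_{k,j}$, or to $6t_{k,j}+\sigma_py$ if it is
starred.  The discrepancy of window $j$ is then $\sigma_p$ times its
residual.  The two labels in window 1 occur together in no other
template of the same class.

A small $(k,j)$-block is \emph{legal} in either of two cases:
\begin{itemize}
\item it has the content of window $j$ of a template of class $k$; it
  is then called \emph{checked} if that window is checked;
\item it is a single discharge; if $j=5$, its label must belong to the
  source when $k=1$, and to the sink when $k=2$.
\end{itemize}
A \emph{start} is a $(1,5)$-block consisting of a single discharge
with label $(\text{source},1)$.  For a clean word $w$ define
\begin{equation}\label{eq:M}
  M(w)=1+N_\infty-N_1-N_2-N_3
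   -\sum_{\text{starts}}\Bigl(1-\frac{\text{value}}{K}\Bigr)
   -\sum_{\text{checked blocks}}|\text{discrepancy}| .
\end{equation}
Here $N_\infty$ is the number of gaps $c_i\ge t_\infty$, and $N_1$ is
the number of large $(1,5)$-blocks.  The term $N_2$ counts the short
discharges lying in large $(2,5)$-blocks, and $N_3$ counts the small
blocks, over all ten pairs $(k,j)$, which are not legal.

\begin{lemma}\label{lem:sound}
  If $M(w)>0$ for a clean word $w$ with $m$ discharges, then
  $\mathcal M$ halts from $(n,0)$ within $m$ steps.
\end{lemma}

\begin{proof}
  If $c_i\ge t_\infty$, then also $b_i\ge t_\infty$, and $M(w)$ is the
  sum of its values on the two words to either side of this gap.  We
  may therefore assume that $N_\infty=0$.  Then $N_1=N_2=N_3=0$.  Since
  $N_1=0$, every discharge is short.  It follows that every block is
  small and legal.

  Call a $(k,5)$-block an \emph{edge block} if it has the content of a
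  template.  Such a block has one gap of each rank.  A legal
  $(k,j)$-block of more than one discharge has $j$ gaps, so the edge
  block contains exactly one of these.  By the uniqueness of the
  labels in window 1, this has the content of window $j$ of the
  \emph{same} template.  The discrepancies within an edge block are
  therefore, up to sign, the residuals of its edge.

  Each discharge lies in an edge block of each class, except that
  source labels stand alone in class 1 and sink labels stand alone in
  class 2.  Edge blocks are intervals of six discharges, so that if
  two meet then each contains an end of the other.  Consider a
  sequence of edge blocks, each meeting the next, whose edges form a
  walk.  Blocks two places apart are of the same class and, as there
  are no cycles of length two, are distinct.  They are therefore
  disjoint, and the left end of the intervening block lies strictly
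  between their left ends.  Hence the sequence moves strictly in one
  direction along the word.  In particular it is finite and has no
  repetitions.

  There is at least one edge block.  If its tail $p$ is not the
  source, then one of its discharges labelled by $p$ lies in an edge
  block of the other class, whose head is $p$.  Continuing backwards,
  we must reach a block whose tail is the source.

  We now go forwards from that block.  Let $\beta$ be an edge block
  for $p\to q$, where $q$ is not the sink.  We claim that its three
  discharges labelled by $q$ lie in a single edge block of the other
  class.  If not, two disjoint edge blocks with tail $q$ meet $\beta$.
  They then cover both its ends, and neither has a label of $p$.  If
  $p$ is the source this is impossible, because the discharge of
  $\beta$ outside window 4 is at an end and has a source label.
  Otherwise a discharge of $\beta$ labelled by $p$ lies in a third
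  edge block of the other class.  This too must contain an end of
  $\beta$, which is again impossible.  The claim follows.

  We thus obtain a sequence of distinct edge blocks from the source to
  the sink, each sharing a full triple with the next.  Their values
  and gaps define a run, of size $\varepsilon$ and error $e$ say.  The
  first block contains a start of value $\varepsilon$.  Every other
  start contributes negatively to~\eqref{eq:M}, and so
  $0<M(w)\le\varepsilon/K-e$.  Lemma~\ref{lem:run} now applies.
\end{proof}

\paragraph{Construction of the fleets.}
It remains to produce $M$ from stores, and to ensure that words which
are not clean give no advantage.

\begin{lemma}\label{lem:fleets}
  One can compute fleets $A,B$, with positive rational parameters and
  with a number of stores bounded by a polynomial in $J$, such that:
  \begin{enumerate}
  \item[(a)] $G(w)=M(w)$ for every clean word $w$;
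  \item[(b)] if $G(a;b;c)>0$ for some word, then $M>0$ for some clean
    word with at most $2\sum_ia_i$ discharges.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Call a function of words \emph{realisable} if it is the function $G$
  of a pair of fleets with rational parameters.  Such functions are
  closed under rational linear combinations.  By
  Lemma~\ref{lem:rain}(a), each is Lipschitz in the $\ell_1$ norm,
  with constant $\sum_i\max(P_i,P'_i)$, whatever the length of the
  word.

  Let $g$ be continuous, piecewise linear with rational data, zero at
  $0$ and eventually constant.  Then
  $g(h)=\sum_i\alpha_i\min(\tau_i,h)$, where the $\tau_i$ are its
  breakpoints.  Define
  $\langle g\rangle_{1,\rho}=\sum_i\alpha_iF_{\tau_i}(a;\rho b)$, and
  define $\langle g\rangle_{2,\rho}$ likewise with $c$ in place of
  $b$.  These are realised by stores of the given class with
  $(\overline E,P,P')=|\alpha_i|(\tau_i,1,\rho)$, placed in $B$ if
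  $\alpha_i>0$ and in $A$ if $\alpha_i<0$.  We use three cases.
  \begin{enumerate}
  \item[(i)] Let $g$ be constant beyond $t_\infty$, and let all
    $b_i\ge1/2$.  Then
    $\langle g\rangle_{1,2t_\infty}=\sum_ig(a_i)$, since each gap
    refills every store involved.
  \item[(ii)] Let $g$ be constant beyond $t_\infty$, let all
    $a_i\ge1/2$, and put $\tilde g(h)=g(2t_\infty h)$.  Then
    $\langle\tilde g\rangle_{1,1/(2t_\infty)}=g(t_\infty)+\sum_ig(b_i)$,
    since each discharge empties every store involved.  The same holds
    for class 2 and $c$.
  \item[(iii)] Let $g$ vanish on $[0,1]$ and be constant beyond
    $7\Lambda$.  On a clean word, $\langle g\rangle_{k,\rho_{k,j}}$ is
    the sum of $g(\text{height})$ over the $(k,j)$-blocks.  To see
    this, remove the internal gaps by Lemma~\ref{lem:rain}(b).  They
    contribute nothing, and each remaining gap refills every store
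    involved.
  \end{enumerate}

  Since height determines content and discrepancy, (iii) gives $N_1$,
  $N_3$ and the two sums in~\eqref{eq:M}: we prescribe $g$ within
  $11\delta$ of each nominal height and on $[7\Lambda,\infty)$, and
  interpolate linearly.  There are $O(J^6)$ contents, and hence
  $O(J^6)$ breakpoints.  Case (ii) gives $1+N_\infty$.  The term $N_2$
  is the number of short discharges, given by (i), less the number of
  discharges in small $(2,5)$-blocks, given by (iii).  Thus some
  realisable $G_0$ agrees with $M$ on clean words.

  By (i) and (ii), there is also a realisable $Q_1$ with the following
  value on words having all $a_i,b_i\ge1/2$.  It is the sum of the
  distances of the discharges from the set of short and long lengths,
  and of the distances of all gaps from $\Gamma$.  Next let
  $Q_2=\langle g\rangle_{1,1}$ with $g(h)=\min(h,(1-h)^+)$.  Repeated
  removal of a smallest entry shows that $Q_2\ge0$, with equality when
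  all $a_i,b_i\ge1$.  Define
  \[
    G_1=G_0-K_1Q_1,\qquad G=G_1-3K_2Q_2,
  \]
  where $K_1$ and $K_2$ are the above Lipschitz constants of $G_0$ and
  $G_1$.  Both $Q_1$ and $Q_2$ vanish on clean words, which
  proves~(a).

  For (b), suppose first that the smallest of the $a_i$ and $b_i$ is
  some $h<1/2$.  Set this entry to zero and, unless it is an end
  entry, reduce one neighbour by $h$.  If some $c_i$ now exceeds
  $b_i$, reduce it to $b_i$.  The total change is at most $3h$.  Now
  discard the zero entry, merging its neighbours or, at an end,
  discarding the adjacent gaps.  This last operation changes no
  realisable function.  On $(a;b)$ we have performed the reduction of
  Lemma~\ref{lem:rain}(b), so $Q_2$ falls by exactly $h$, while $G_1$
  falls by at most $3K_2h$.  Hence $G$ does not decrease, and
  $\sum_ia_i$ does not increase.

  After finitely many such steps we have a word $w'$ with $G(w')>0$,
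  hence nonempty, in which all $a_i,b_i\ge1/2$.  Its number of
  discharges is at most twice the original $\sum_ia_i$.  Move each
  discharge to a nearest short or long length, and each gap to the
  nearest point of $\Gamma$, resolving ties upwards.  The latter map
  is monotone, so that $c_i\le b_i$ is preserved, and it sends no
  $b_i$ to zero.  The result is a clean word $w''$ at distance
  $Q_1(w')$ from $w'$.  Therefore
  $M(w'')=G_0(w'')\ge G_1(w')\ge G(w')>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Take the fleets of Lemma~\ref{lem:fleets}.  They do not depend on
  $\eta_1$ or $\eta_2$, and $J$ does not depend on $n$.  Multiplying
  all capacities and rates by a common denominator makes them integers
  and does not affect dominance.

  If $\mathcal M$ does not halt, then $G\le0$ by
  Lemmas~\ref{lem:sound} and~\ref{lem:fleets}, and so $A$ dominates
  $B$.

  Suppose that $\mathcal M$ halts.  Take a run of size
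  $\varepsilon>0$ and zero error, scaled so that all its variables are
  at most $\delta$ in modulus.  For each successive vertex write down
  the three corresponding short discharges, in the order $2,0,1$ at
  even vertices and $1,0,2$ at odd ones.  Each edge then has its six
  discharges in the order of its template.  Choose the gaps of class
  $k$ within each edge of class $k$ as in that template, and let all
  other gaps of class $k$ equal $t_{k,6}$.  In the resulting clean
  word $w=(a;b;c)$ every block is small and legal, there is one start,
  and all checked discrepancies vanish.  Thus $G(w)=\varepsilon/K$.
  Note also that $1\le c_i\le t_{2,6}$ and $b_i-c_i\ge7\Lambda$.

  Define a price process as follows.  For each $i<m$ in turn, the
  price is $1$ for a time $a_i$, then $\eta_2$ for a time $b_i-c_i$,
  and then $0$ for a time $c_i$.  Finally it is $1$ for a time $a_m$
  and $\eta_2$ for a time $7\Lambda$.  Then $w_\theta$ is empty for
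  $\theta\ge1$, and
  \[
    w_\theta=
    \begin{cases}
      (a;b;c),&\eta_2/\eta_1<\theta<1,\\
      (a;c;c),&\eta_2<\theta<\eta_2/\eta_1,\\
      (a';c;c),&0<\theta<\eta_2,
    \end{cases}
  \]
  where every $a'_i$ is long.  The last two words are clean.  Each
  forms a single large $(1,j)$-block for every $j$, so that $N_1=1$
  and there are no starts.  Their blocks of class 2 are those of $w$
  in the one case, and contain only long discharges in the other.  All
  further terms of~\eqref{eq:M} therefore vanish, and $G=1-1=0$ on
  both words.  By~\eqref{eq:int},
  \begin{equation}\label{eq:gain}
    H_B(\mu)-H_A(\mu)=(1-\eta_2/\eta_1)\,\varepsilon/K>0,
  \end{equation}
  and so, by Lemma~\ref{lem:dual}, $A$ does not dominate $B$.
\end{proof}

The theorem has the following consequences for the testing of fleets
over finite horizons, and for their long-run performance.

\begin{corollary}
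  Fix two distinct efficiencies, and consider fleets of at most $n_0$
  stores with integer parameters.
  \begin{enumerate}
  \item[(a)] There is no computable $T(A,B)$ such that $A$ dominates
    $B$ whenever it serves all that $B$ serves on horizons up to
    $T(A,B)$.
  \item[(b)] No algorithm distinguishes the case in which
    $U_A(d)\le U_B(d)$ for all $d$ from that in which some periodic
    demand is served for ever by $B$, while the unserved energy of $A$
    grows linearly in time.
  \end{enumerate}
\end{corollary}

\begin{proof}
  For the fleets above, a failure of dominance on $[0,T]$ gives, by
  Lemma~\ref{lem:dual} and~\eqref{eq:int}, a word with $G>0$ and
  $\sum_ia_i\le T$.  Then $\mathcal M$ halts within $2T$ steps, so a
  computable bound on $T$ would decide halting.  This proves (a).

  For (b), the first case is dominance, by Lemma~\ref{lem:dual}.  If
  dominance fails, let $B$ serve $d$ with $U_A(d)>0$.  Follow $d$ by a
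  surplus sufficient to refill $B$, and repeat.  By the proof of
  Lemma~\ref{lem:dual}, lower initial levels cannot reduce unserved
  energy.  Hence $A$ leaves at least $U_A(d)$ unserved in every
  period.
\end{proof}

\section{Cross-charging alone}\label{sec:cross}

Suppose now that only nonnegative demand processes are considered, so
that a store can be charged only from other stores.  For unimodal
demand and full stores, the transform still determines what may be
served~\cite[Corollaries~2.1 and~3.1]{ZTECA}.  Without unimodality we
have the following.

\begin{theorem}\label{thm:cross}
  Fix $0<\eta_2<\eta_1\le1$.  Given two initially full fleets, with
  any number of stores of these efficiencies and with integer
  parameters written in binary, it is PSPACE-hard to decide whether
  the first serves every nonnegative demand process which the second
  serves.
\end{theorem}

\begin{proof}
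  It is PSPACE-complete to decide whether a given deterministic Turing
  machine halts when confined to $s$ binary cells, initially zero,
  with $s$ given in unary.  Represent the tape by the product of the
  $i$th primes over those cells $i$ which hold a one.  Reading and
  writing become divisibility tests, multiplications and divisions by
  these primes.  With a second counter as workspace, each needs a
  number of states linear in the prime.  We obtain a two-counter
  machine of polynomial size, started from $(1,0)$, which halts if and
  only if the Turing machine does.  If it halts, it does so within
  exponentially many steps.

  Apply the construction of Section~\ref{sec:main} to this machine,
  with $t_{2,2}=R$ and with the following initial path.  The source
  has conditions $[x_1=x_2=0,\ x_0\ge0]$, and sizes and starts now
  refer to $x_0$.  The first edge has ranks $5,3,1,2,4$ and checked
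  windows $1,3,5$, and so acts as the identity.  It is followed by an
  edge of type $\ty I$ and by the paths $\ty S_1$ and $\ty S_2$.  With
  zero error these lead to
  $\gamma^2\varepsilon\,(1,\kappa\gamma^{-1},\kappa)$, which
  represents $(1,0)$ with $\xi=\gamma^2\varepsilon$.  The entry
  outside window 4 of the first edge still belongs to the source.  The
  proofs in Section~\ref{sec:main} therefore apply as before.

  The number $J$ is now polynomial, and the numbers $R$, $t_{k,j}$,
  $\delta$ and $K$ have $O(J)$ bits.  The breakpoints, slopes and
  Lipschitz constants in Lemma~\ref{lem:fleets}, and hence the fleets
  $A$ and $B$, are thus computable in polynomial time.  So also is an
  integer $T$ which, if the machine halts, bounds the duration of the
  price process in~\eqref{eq:gain}.

  Take an integer $W\ge\sum_{i\in B}P'_i/\eta_2$.  Form $A^+$ and
  $B^+$ by adding to each fleet a store of class 1 with
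  $(\overline E,P,P')=(WT,W,W)$.  If the machine does not halt, then
  $H_{A^+}-H_{B^+}=H_A-H_B\ge0$, and $A^+$ dominates $B^+$.

  If it halts, let $d$ be the net output of a most profitable policy
  of $B$ for the prices in~\eqref{eq:gain}, with rates constant on
  each step.  Then $B$ serves $d$, while $A$ cannot achieve
  $\nu\ge d$.  The process $d+W$ is nonnegative and is served by
  $B^+$.  The added store never supplies more than $W$, and so $A^+$
  does not serve $d+W$.  Since PSPACE is closed under complementation,
  the result follows.
\end{proof}

\section{Concluding remarks}

The energy-power transform summarises a discharging fleet in a form
which permits exact comparison with any other.
Theorem~\ref{thm:main} shows that, once stores of two efficiencies may
recharge, no summary with this property can be both computed and
compared by an algorithm.  A general scheme for such fleets must limit
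the horizon, the demand processes or the technologies, or else accept
approximation.

The lower bounds concern exact comparison in the worst case.  The
constant $n_0$ is large, and although at most fourteen combinations of
efficiency and ratio $P'_i/P_i$ are used, these ratios are far more
widely spread than those of real devices.  We have not shown that
comparison remains hard when one fleet is allowed a fixed proportional
margin.  We also leave open the decidability of the case lying between
Theorems~\ref{thm:one} and~\ref{thm:main}, in which the efficiency is
common but the ratios $P'_i/P_i$ differ.

\end{document}
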